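# NEAR-OPTIMAL LEARNING FROM I.I.D. SMOOTH CONVEX COSTS IN UNKNOWN, STRONGLY CONNECTED DYNAMIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the nodes of a dynamic network can learn from independent and identically distributed (i.i.d.) smooth convex costs. The directed graph may change at every step, and up to half of the $N$ nodes may fail. The working nodes must be strongly connected at each step, and the changes must not depend on the data or on the coins of the algorithm. The nodes know neither the graphs nor their out-degrees, and they evaluate two gradients per round. If the costs share a minimizer, then, with high probability over the coins, $T$ rounds bring the expected error of every working node to $\tilde O(1/T^2+1/(NT))$. Up to logarithms, this is the rate of an accelerated fusion center with instant access to all $N$ data streams. Messages contain $\tilde O(M+\min\{N,T\})$ numbers, where $M$ is the dimension. With $\tilde O(M)$ numbers, the bound has an extra term $M^{-1/2}T^{-3/2}$. We also treat costs without a common minimizer, and we give lower bounds.

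*Index Terms*— distributed algorithms, dynamic networks, accelerated methods, network coding

## 1. INTRODUCTION

Sensors that observe the same phenomenon can improve their estimates by cooperating. When they are numerous and their links are unreliable, maintaining a cycle or a spanning tree is impractical. One then turns to diffusion, in which each node talks to whichever neighbors can hear it [1, 2]. Cavalcante, Yamada, and Mulgrew [1] showed that diffusion can minimize time-varying convex costs with a common minimizer while the directed graph changes. Their theorem is asymptotic, and its consensus part needs weight matrices with unit row and column sums. It leaves open how much a node can gain from cooperation. We address this question for smooth i.i.d. costs.

There are two benchmarks. With a common minimizer, an isolated node has worst-case error of order $1/T$ after $T$ rounds. A fusion center that gathers $N$ gradients per round attains $1/T^2+1/(NT)$ [3].

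Accelerated network algorithms generally pay for communication at every step. On known fixed graphs, the method of [4] waits for a minibatch to travel along a spanning tree. On a ring, waiting for the nodes within distance $r$ turns the bound of [3] into $r^2/T^2+1/(rT)$, which is at best $T^{-4/3}$. The optimal gossip methods for differing local costs depend on the spectral gap, both for fixed graphs [5] and for changing ones [6]. On changing directed graphs, the methods of [7, 8] rely on products of stochastic matrices, whose mixing time can be exponential in $N$. Network coding spreads $N$ messages through a dynamic network in $O(N)$ rounds [9], but using it at every step gives the bound $N^2/T^2+1/(NT)$.

We show that, up to logarithms, these penalties can be avoided on every sequence of strongly connected digraphs that is fixed in advance, even though the nodes do not know it. With messages of $\tilde O(B)$ numbers, $B\ge M$, every node attains

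$$\tilde O\left(\frac{LR^2}{T\beta}+\frac{\sigma R}{\sqrt{T\beta}}\right),\qquad \beta=\min\{N,T,\sqrt{BT}\}. \tag{1}$$

Here $L$ is the smoothness constant of each cost, $R$ bounds the norm of a solution, and $\sigma$ is the gradient noise at that solution. Suppose that $B\ge\min\{N,T\}$. Then no algorithm improves on (1) by more than logarithmic factors on all networks, unless the noise is so large that (1) is trivial. If also $\sigma=0$ and $M>2T$, no linear-span gradient method does so on *any* network, including the complete graph.

The proof has three parts.

1. We make network coding local. In $r\le N/2$ rounds, a node can decode $\Omega(r)$ vectors on average, however large the network is. Single-packet recoding [10] and compressed headers [11] are known. We combine them with a rank bound and the idea behind the area theorem for erasure codes [12].
2. We arrange that many of these vectors are gradients at the same points, without electing a global leader. This uses random priorities, as in [13], and a region-growing argument [14].
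3. We use an accelerated method that needs large batches only rarely. Its ingredients are nested control variates [15] and negative momentum [16]. A single control variate was used to reduce communication in [17].

The first two parts contain the main new ideas.

## 2. BASIC TOOLS

A differentiable function $f:\mathbb R^M\to\mathbb R$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. Write $D_f(\boldsymbol u,\boldsymbol v):=f(\boldsymbol u)-f(\boldsymbol v)-\langle\nabla f(\boldsymbol v),\boldsymbol u-\boldsymbol v\rangle$. Every convex $L$-smooth $f$ satisfies [18, Theorem 2.1.5]

$$\frac1{2L}\|\nabla f(\boldsymbol u)-\nabla f(\boldsymbol v)\|^2\le D_f(\boldsymbol u,\boldsymbol v)\le\frac L2\|\boldsymbol u-\boldsymbol v\|^2. \tag{2}$$

We also use two facts from probability.

- *Schwartz–Zippel lemma* [19]. A nonzero polynomial of degree $d$ over the finite field $\mathbb F_q$ vanishes at a uniformly random point with probability at most $d/q$.
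- *Harris inequality* [20]. Let a random finite set contain each element independently. If two events are preserved by deleting elements, the probability of their intersection is at least the product of their probabilities.

## 3. PROPOSED ALGORITHM

### 3.1. Problem formulation

The nodes are $1,\dots,N$, with $N\ge2$. In round $i=1,\dots,T$, each working node $k$ chooses two points and obtains the gradients of a new local cost $\Theta_k[i]$ at both. It then broadcasts one message, which reaches its outward neighbors in the digraph $\mathcal G[i]$.

**A1 (Network).** Failures are permanent, and at least $N/2$ nodes never fail. The graph $\mathcal G[i]$ is a strongly connected digraph, with self-loops, on the nodes working in round $i$. The graphs and failures are fixed in advance and are unknown to the nodes.

**A2 (Costs).** The $\Theta_k[i]$ are independent copies of a random convex $L$-smooth function $\Theta:\mathbb R^M\to\mathbb R$. The mean $E\Theta$ is finite and has a minimizer $\boldsymbol h^\star$ with $\|\boldsymbol h^\star\|\le R$ and $E\|\nabla\Theta(\boldsymbol h^\star)\|^2\le\sigma^2$.

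Each node knows its index and $N,T,L,R,\sigma$, and it has private coins. After round $T$ it outputs $\boldsymbol h_k$. The error is measured by

$$F(\boldsymbol h):=E\Theta(\boldsymbol h)-E\Theta(\boldsymbol h^\star).$$

Up to normalization, this is the expected excess of the target cost $\sum_k\Theta_k[i]$ of [1]. A common minimizer corresponds to $\sigma=0$.

Put $D:=D_F$. Taking expectations in (2) gives, for all $\boldsymbol u,\boldsymbol v,\boldsymbol y$,

$$E\|\nabla\Theta(\boldsymbol u)-\nabla\Theta(\boldsymbol v)\|^2\le4L\big(D(\boldsymbol u,\boldsymbol y)+D(\boldsymbol v,\boldsymbol y)\big), \tag{3}$$

$$E\|\nabla\Theta(\boldsymbol u)\|^2\le4LF(\boldsymbol u)+2\sigma^2. \tag{4}$$

Throughout,

$$\Lambda:=\log_2(2NT),\qquad I:=\lceil\log_2N\rceil+1,\qquad Q:=\lceil160\,I\ln(2NT)\rceil.$$

We measure messages in *words* of $w\ge5\Lambda$ bits. A word stores either a real number, with rounding ignored as usual, or an element of $\mathbb F_q$, where $q=2^w\ge(2NT)^5$. Coding acts on the stored bit strings and recovers them exactly.

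Node $l$ *reaches* node $k$ during an interval of rounds if some walk from $l$ to $k$ uses one edge from each of these rounds, in order.

### 3.2. Collecting vectors by local network coding

Each node $l$ has a *payload* $\boldsymbol v_l$, which is a row of $M+1$ words. Let $b\le r\le N/2$ be powers of two with $r^2/b\le T$. Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ and define the *tags*

$$\boldsymbol\chi_l:=(1,\alpha_l,\dots,\alpha_l^{2b}).$$

Any $2b+1$ or fewer tags are linearly independent, since they form a Vandermonde matrix.

**Algorithm 1.** *Perform $r/b$ independent runs, each allotted $r$ rounds. During a run, a node holds one packet for each rate $p\in\{2^{-1},\dots,2^{-I}\}$.*

1. *Independently for each $p$, node $l$ becomes a source with probability $p$. A source starts with the packet $\gamma_l[\boldsymbol\chi_l\ \ \boldsymbol v_l]$, where $\gamma_l$ is uniform in $\mathbb F_q$. The other nodes start with zero.*
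2. *In each of $r-1$ rounds, every node broadcasts its packets and draws a uniform coefficient for each inward neighbor, itself included. For each rate, its new packet is the resulting combination of the packets received. The same coefficients serve all rates.*
3. *For each rate, the node stacks the $r$ packets it has held into a matrix $[\boldsymbol H\ \ \boldsymbol Y]$, where $\boldsymbol H$ has $2b+1$ columns. If $\operatorname{rank}\boldsymbol H\le2b$, then for every $l$ such that $\boldsymbol c\boldsymbol H=\boldsymbol\chi_l$ has a solution $\boldsymbol c$, it records $\boldsymbol c\boldsymbol Y$ as the payload of $l$.*

Fix a node $k$ that works throughout, and fix a run. Let $\boldsymbol P_s$ be the $N\times N$ matrix of coefficients in the $s$th round, and let $\boldsymbol e_l$ be the $l$th unit row vector. Let $\boldsymbol W$ have the rows $\boldsymbol e_k\boldsymbol P_s\cdots\boldsymbol P_1$ for $0\le s<r$. If $S$ is the set of sources at some rate, then

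$$[\boldsymbol H\ \ \boldsymbol Y]=\boldsymbol W_S\boldsymbol\Gamma[\boldsymbol X_S\ \ \boldsymbol V_S]. \tag{5}$$

Here $\boldsymbol W_S$ consists of the columns indexed by $S$, and $\boldsymbol\Gamma=\operatorname{diag}(\gamma_l)_{l\in S}$. The rows of $\boldsymbol X_S$ and $\boldsymbol V_S$ are the tags and payloads of the sources.

**Definition 1.** *Node $l$ is decodable at $k$, in a given run and at a given rate, if $l\in S$, $\operatorname{rank}\boldsymbol W_S\le2b$, and column $l$ is outside the span of the other columns of $\boldsymbol W_S$. Let $\mathcal D_k$ be the set of nodes that are decodable at $k$ at least once.*

A decodable node has a nonzero column, so it reaches $k$ during that run.

**Lemma 1** (Properties of Algorithm 1).

1. *In each run, $\operatorname{rank}\boldsymbol W=r$ with probability at least $1-rN/q$.*
2. *For each run and rate, step 3 records exactly the decodable nodes, with their correct payloads, outside an event of probability at most $4N^2/q$. This event, called a decoding error, does not depend on the payloads.*
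3. *$|\mathcal D_k|\le2rI$ and $E|\mathcal D_k|\ge r/10$.*

*Proof of 1.* Define $U_{r-1}:=\operatorname{span}\{\boldsymbol e_k\}$ and

$$U_{s-1}:=U_s\boldsymbol P_s+\operatorname{span}\{\boldsymbol e_k\}.$$

Then $U_0$ is the row space of $\boldsymbol W$. The space $U_s$ contains $\boldsymbol e_k$, is independent of $\boldsymbol P_s$, and is supported on nodes that work in round $s$.

Fix $s\ge1$ and $U_s$, whose dimension is some $d<r\le N/2$. There is a working node $l$ with $\boldsymbol e_l\notin U_s$. In the graph of round $s$, take a shortest path $l_c\to\cdots\to l_1\to l_0=k$ from such a node to $k$. Then $\boldsymbol e_{l_0},\dots,\boldsymbol e_{l_{c-1}}\in U_s$, so

$$\boldsymbol f:=\boldsymbol e_{l_0}+\dots+\boldsymbol e_{l_c}\notin U_s.$$

Let $\boldsymbol P$ have ones on the diagonal at the working nodes, $-1$ at the positions $(l_a,l_{a+1})$ for $0\le a<c$, and zeros elsewhere. This is a possible value of $\boldsymbol P_s$. It is invertible on the working coordinates, and $\boldsymbol f\boldsymbol P=\boldsymbol e_k$. Hence $U_s\boldsymbol P$ has dimension $d$ and does not contain $\boldsymbol e_k$.

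Now multiply a basis of $U_s$ by $\boldsymbol P_s$ and append the row $\boldsymbol e_k$. By the above, some minor of order $d+1$ of this matrix is a nonzero polynomial in the coefficients, of degree at most $N$. Thus $\dim U_{s-1}=d+1$ with probability at least $1-N/q$. A union bound over $s$ proves the claim.

*Proof of 2.* Fix $\boldsymbol W$ and $S$, and let $d:=\operatorname{rank}\boldsymbol W_S$. A decoding error is the failure of one of these conditions:

- (i) every $\gamma_l$ is nonzero;
- (ii) $\operatorname{rank}\boldsymbol H=\min\{d,2b+1\}$;
- (iii) if $d\le2b$, the row space of $\boldsymbol H$ contains no tag of a non-decodable node.

Suppose that $S'\subseteq S$ indexes independent columns, and set $\gamma$ equal to the indicator of $S'$. Then the row space of $\boldsymbol H$ is the span of the tags of $S'$. Taking $|S'|=\min\{d,2b+1\}$ shows that a minor certifying (ii) is a nonzero polynomial in $\gamma$, of degree at most $2b+1$.

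If $d\le2b$ and $l$ is not decodable, we can take $|S'|=d$ with $l\notin S'$. Appending $\boldsymbol\chi_l$ to $\boldsymbol H$ then gives rank $d+1$. Since $\operatorname{rank}\boldsymbol H\le d$ for every $\gamma$, a nonzero polynomial of degree at most $2b$ certifies (iii) for this $l$. The total failure probability is therefore at most $(N+2b+1+2bN)/q\le4N^2/q$.

Assume (i)–(iii). If $d>2b$, nothing is decodable and nothing is recorded. If $d\le2b$, then $\boldsymbol H$ and $\boldsymbol W_S\boldsymbol\Gamma$ have the same rank, and hence the same left kernel. For decodable $l$, some $\boldsymbol c$ satisfies $\boldsymbol c\boldsymbol W_S\boldsymbol\Gamma=\boldsymbol e_l$, restricted to $S$. This $\boldsymbol c$ solves $\boldsymbol c\boldsymbol H=\boldsymbol\chi_l$, and any other solution differs from it by a vector in that kernel. By (5), every solution gives $\boldsymbol c\boldsymbol Y=\boldsymbol v_l$. By (iii), no other node is recorded.

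*Proof of 3.* At most $2b$ nodes are decodable per run and rate, which gives the upper bound.

For the lower bound, condition on the matrices $\boldsymbol W$ of all runs, and assume that each has rank $r$. By part 1, this has probability at least $1-NT/q\ge0.99$. For one run, define

$$\varrho(p):=E\operatorname{rank}\boldsymbol W_S,$$

where $S$ contains each node independently with probability $p\in[0,1]$. Nodes that failed before the run have zero columns, so including them changes nothing. Counting the members of $S$ in a fixed column basis, and counting all members of $S$, gives

$$pr\le\varrho(p)\le pN.$$

Let $\theta_l(p)$ be the probability that column $l$ is outside the span of the columns in $S\setminus\{l\}$. It is nonincreasing in $p$. Differentiating in each node's inclusion probability gives $\varrho'(p)=\sum_l\theta_l(p)$. Therefore, for $p\le1/2$,

$$\varrho(2p)-\varrho(p)\le p\sum_l\theta_l(p). \tag{6}$$

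Let $\bar p$ be the largest rate with $\varrho(\bar p)<b$. It exists because $\varrho(2^{-I})\le1/2$. It satisfies $\bar p<b/r$, and also $\varrho(2\bar p)\ge b$ because $\varrho(1)=r\ge b$. Summing (6) over the rates $p\le\bar p$ gives

$$\sum_{p\le\bar p}\sum_lp\,\theta_l(p)\ge b-\tfrac12\ge\tfrac b2. \tag{7}$$

For such a rate, Markov's inequality shows that $\operatorname{rank}\boldsymbol W_{S\setminus\{l\}}<2b$ with probability at least $1/2$. This event and the event defining $\theta_l(p)$ are both preserved by deleting sources. By the Harris inequality, $l$ is decodable at rate $p$ with probability at least $p\theta_l(p)/2$. This probability is also at most $p$.

Let $\mu_l$ be the sum of these decoding probabilities over all runs and, within each run, over the rates $p\le\bar p$. Then

$$\mu_l\le\frac rb\cdot\frac{2b}r=2,\qquad \sum_l\mu_l\ge\frac rb\cdot\frac b4=\frac r4.$$

Different runs and rates have independent sources. Hence

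$$\Pr(l\in\mathcal D_k)\ge1-e^{-\mu_l}\ge0.43\,\mu_l.$$

Summing over $l$ and removing the conditioning gives $E|\mathcal D_k|\ge0.99\cdot0.43\,r/4\ge r/10$. ∎

### 3.3. Agreeing on where to evaluate the gradients

Collected gradients form a minibatch only if they were evaluated at the same points. There may be no time for global agreement. Instead, we let a node abandon its own computation and continue that of another node.

**Definition 2.** *A query is a pair $(\boldsymbol u,\boldsymbol v)$ or a single point $\boldsymbol u$. Its value on a cost $\Theta$ is $\nabla\Theta(\boldsymbol u)-\nabla\Theta(\boldsymbol v)$ or $\nabla\Theta(\boldsymbol u)$, respectively. An answer of size $n$ is the mean of its values on a set of at least $n$ costs.*

Each node holds a *state*, which is a list of vectors that determines a query. Fix a budget $B\ge M$ and define

$$\beta(m):=\min\{N,m,\sqrt{Bm}\}.$$

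Given an integer $1\le m\le T$, let $r$ be the largest power of two not exceeding $\max\{1,\beta(m)/2\}$. Let $b$ be the largest power of two not exceeding $\min\{r,B\}$. Then $\beta(m)/4\le r\le N/2$ and $r^2/b\le m$.

**Algorithm 2.** *Make $Q$ independent attempts, each consisting of $I$ periods of $2m$ rounds. At the start of an attempt, every node pairs its original state with a priority drawn uniformly from $[0,1]$. During the attempt, it keeps and rebroadcasts the pair of highest priority that it has seen. In each period it does the following.*

1. *It takes the pair that it holds at the start of the period. For $m$ rounds, it evaluates the query of that state on its new costs. Its payload consists of the priority and the mean of these $m$ values.*
2. *It runs Algorithm 1 during the next $m$ rounds.*
3. *It selects the recorded payloads that carry the priority of the pair it now holds, keeping one per sender. If there are at least $r/40$, it forms a result: the state in that pair, together with the average of the selected means.*

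*Every node keeps and rebroadcasts the first result that it forms or receives. Ties are broken by the sender's index.*

**Lemma 2** (Properties of Algorithm 2). *Algorithm 2 takes $2mIQ$ rounds and has the following properties.*

1. *If no decoding error occurs, every result consists of the original state of some node and an answer of size $m\beta(m)/160$ to its query. The answer uses only costs received during this execution. The graphs and the coins alone determine whose state and which costs a node ends up with.*
2. *Let node $k$ work throughout. The probability that no decoding error occurs and yet $k$ has no result is at most $(2NT)^{-2}$.*

*Proof.* A result averages $m$ values from each of at least $r/40\ge\beta(m)/160$ distinct nodes. Every selection depends only on priorities, packet headers, and indices. This proves part 1.

For part 2, fix an attempt. Let $\mathcal A(l,s)$ be the set of nodes that reach $l$ during the first $s$ periods, with $\mathcal A(l,0)=\{l\}$. After period $s$, node $l$ holds the pair of highest priority in $\mathcal A(l,s)$. If $l$ reaches $k'$ during period $s$, then $\mathcal A(l,s-1)\subseteq\mathcal A(k',s)$. Call $(k',s)$ *stable* if every such $l$ satisfies

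$$|\mathcal A(l,s-1)|\ge\tfrac12|\mathcal A(k',s)|.$$

Start from $(k,I)$. As long as the current pair $(k',s)$ is not stable, move to a pair $(l,s-1)$ that violates this inequality. If we made $I$ moves, we would have $1<2^{-I}N$, which is false. So we stop at a stable pair $(k',s)$ with $s\ge1$, and $k'$ reaches $k$ during the remaining periods. This pair depends only on the graphs.

Let $Z$ count the nodes of $\mathcal D_{k'}$ in period $s$ whose payload carries the priority held by $k'$ at the end of that period. The set $\mathcal D_{k'}$ is independent of the priorities. The highest priority in $\mathcal A(k',s)$ belongs to a uniformly random member of that set. By stability, each node of $\mathcal D_{k'}$ is thus counted with probability at least $1/2$. Lemma 1 gives $EZ\ge r/20$ and $Z\le2rI$, so

$$\Pr(Z\ge r/40)\ge\frac{r/20-r/40}{2rI}=\frac1{80I}.$$

If this event occurs and there is no decoding error, then $k'$ forms a result, and $k$ holds a result by the end of the attempt. The attempts use independent coins, and $(1-1/(80I))^Q\le(2NT)^{-2}$. ∎

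### 3.4. An accelerated method that rarely needs large answers

We now describe a sequential method that asks a *level-$j$* query once every $2^j$ steps. Its parameters are an integer $J\ge1$ and a number $0<n\le4^J$. Put $K:=2^J$ and $\ell:=J+1$, and define

$$\pi_j:=\frac{2^{-j}}{\ell}\quad(1\le j\le J),\qquad\pi_0:=1-\sum_{j=1}^J\pi_j,$$

$$A_\star:=\min\left\{\frac n{72\ell^2L},\ \frac R\sigma\sqrt{\frac n\ell}\right\}.$$

The second entry is infinite if $\sigma=0$. Note that $\pi_0\ge1/\ell$ and $\sum_j\pi_j2^j\le2$. Unless a range is shown, sums over $j$ run from $0$ to $J$.

**Algorithm 3.** *Start with $\boldsymbol x=\boldsymbol z=\boldsymbol 0$. Run one epoch for each $A=2^{-2J}A_\star,\dots,A_\star/4,A_\star/2$, and then output $\boldsymbol x$.*

*An epoch sets $a:=2A/K$ and $(A_0,\boldsymbol x_0,\boldsymbol z_0):=(A,\boldsymbol x,\boldsymbol z)$. For $t=0,\dots,K-1$, it performs the following steps, with $t_j:=2^j\lfloor t/2^j\rfloor$.*

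1. *Compute*
$$A_{t+1}=a+\sum_j\pi_jA_{t_j},\qquad\bar{\boldsymbol z}=\sum_j\pi_j\boldsymbol z_{t_j},\qquad\boldsymbol y=\frac{a\bar{\boldsymbol z}+\sum_j\pi_jA_{t_j}\boldsymbol x_{t_j}}{A_{t+1}}.$$
2. *Put $\boldsymbol u_0:=\boldsymbol y$ and $\boldsymbol u_j:=\boldsymbol x_{t_j}$ for $j\ge1$. For each $j$ with $t_j=t$, replace $\boldsymbol\Delta_j$ by the answer to a level-$j$ query. This query is $(\boldsymbol u_j,\boldsymbol u_{j+1})$ if $j<J$, and $\boldsymbol u_J$ if $j=J$.*
3. *With $\boldsymbol g:=\sum_j\boldsymbol\Delta_j$, set*
$$\boldsymbol z_{t+1}=\bar{\boldsymbol z}-a\boldsymbol g,\qquad\boldsymbol x_{t+1}=\boldsymbol y-\frac{a^2}{A_{t+1}}\boldsymbol g.$$

*The epoch ends by setting $(\boldsymbol x,\boldsymbol z):=(\boldsymbol x_K,\boldsymbol z_K)$.*

The scalars and the order of the query levels are deterministic. The state therefore consists of the $3\ell$ vectors $\boldsymbol x_{t_j},\boldsymbol z_{t_j},\boldsymbol\Delta_j$.

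**Lemma 3** (Error of Algorithm 3). *Assume A2. Suppose that every level-$j$ query gets an answer of size $n4^{j-J}$, and that the answers use disjoint sets of costs whose indices are fixed in advance. Then the output satisfies*

$$EF(\boldsymbol x)\le\frac{432\,\ell^2LR^2}n+6\sigma R\sqrt{\frac\ell n}.$$

*Proof.* Fix an epoch. Since $t_j\ge t+1-2^j$ and $\sum_j\pi_j2^j\le2$, induction gives $A_t\ge A+at/2$. In particular, $A_K\ge2A$. From $A\le n/(72\ell^2L)$ and $n\le K^2$, we also get $La^2\le A/2$. Define

$$\Phi_t:=A_tF(\boldsymbol x_t)+\tfrac12\|\boldsymbol z_t-\boldsymbol h^\star\|^2.$$

Fix a step $t$. Whenever $\boldsymbol u_j$ or $\boldsymbol u_{j+1}$ changes, $\boldsymbol\Delta_j$ is renewed. So $\boldsymbol\Delta_j$ estimates $\nabla F(\boldsymbol u_j)-\nabla F(\boldsymbol u_{j+1})$ if $j<J$, and $\nabla F(\boldsymbol u_J)$ if $j=J$. Let $\boldsymbol\xi_j$ be its error. Then $\boldsymbol g=\nabla F(\boldsymbol y)+\boldsymbol\xi$, where $\boldsymbol\xi:=\sum_j\boldsymbol\xi_j$.

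Apply the upper bound in (2) to $F(\boldsymbol x_{t+1})$ and expand $\|\boldsymbol z_{t+1}-\boldsymbol h^\star\|^2$. Using $La^2\le A_{t+1}/2$, we obtain

$$\Phi_{t+1}\le A_{t+1}F(\boldsymbol y)+\tfrac12\|\bar{\boldsymbol z}-\boldsymbol h^\star\|^2-a\langle\boldsymbol g,\bar{\boldsymbol z}-\boldsymbol h^\star\rangle+a^2\big(\langle\boldsymbol\xi,\boldsymbol g\rangle-\tfrac14\|\boldsymbol g\|^2\big). \tag{8}$$

The last parenthesis is at most $\|\boldsymbol\xi\|^2\le\sum_j\|\boldsymbol\xi_j\|^2/\pi_j$.

The definition of $\boldsymbol y$ gives $a(\bar{\boldsymbol z}-\boldsymbol y)=\sum_j\pi_jA_{t_j}(\boldsymbol y-\boldsymbol x_{t_j})$. Convexity gives $\langle\nabla F(\boldsymbol y),\boldsymbol y-\boldsymbol h^\star\rangle\ge F(\boldsymbol y)$. Together they imply

$$a\langle\nabla F(\boldsymbol y),\bar{\boldsymbol z}-\boldsymbol h^\star\rangle\ge A_{t+1}F(\boldsymbol y)-\sum_j\pi_jA_{t_j}\big(F(\boldsymbol x_{t_j})-D(\boldsymbol x_{t_j},\boldsymbol y)\big).$$

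We also have

$$\|\bar{\boldsymbol z}-\boldsymbol h^\star\|^2=\sum_j\pi_j\big(\|\boldsymbol z_{t_j}-\boldsymbol h^\star\|^2-\|\boldsymbol z_{t_j}-\bar{\boldsymbol z}\|^2\big)$$

and

$$-a\langle\boldsymbol\xi_j,\bar{\boldsymbol z}-\boldsymbol h^\star\rangle\le-a\langle\boldsymbol\xi_j,\boldsymbol z_{t_j}-\boldsymbol h^\star\rangle+\frac{a^2}{2\pi_j}\|\boldsymbol\xi_j\|^2+\frac{\pi_j}2\|\boldsymbol z_{t_j}-\bar{\boldsymbol z}\|^2.$$

The query behind $\boldsymbol\Delta_j$ and the vector $\boldsymbol z_{t_j}$ are independent of the costs that answer this query. Hence $E\langle\boldsymbol\xi_j,\boldsymbol z_{t_j}-\boldsymbol h^\star\rangle=0$. All second moments here are finite, by (2), (4), and induction.

Put $D_j:=ED(\boldsymbol u_j,\boldsymbol y)$, so that $D_0=0$. Substituting the last three displays into (8) gives

$$E\Phi_{t+1}\le\sum_j\pi_jE\Phi_{t_j}-A\sum_{j\ge1}\pi_jD_j+\frac{3a^2}2\sum_j\frac{E\|\boldsymbol\xi_j\|^2}{\pi_j}. \tag{9}$$

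Inequality (3) holds for every $\boldsymbol y$, so we may apply it even though $\boldsymbol y$ depends on earlier answers. For $j<J$, it gives

$$E\|\boldsymbol\xi_j\|^2\le\frac{4L(D_j+D_{j+1})}{n4^{j-J}}.$$

Since $\pi_j\ge2^{-j}/\ell$ and $3a^2/2=6A^2/K^2$,

$$\frac{3a^2}2\sum_{j<J}\frac{E\|\boldsymbol\xi_j\|^2}{\pi_j}\le\frac{24\ell LA^2}n\sum_{j<J}2^{-j}(D_j+D_{j+1})\le\frac{72\ell^2LA^2}n\sum_{j\ge1}\pi_jD_j.$$

The negative term in (9) cancels this contribution, because $72\ell^2LA\le n$.

Since $\boldsymbol u_J=\boldsymbol x_0$, inequality (4) bounds the remaining term $j=J$ by

$$\delta:=\frac{6\ell A^2}{Kn}\big(4L\,EF(\boldsymbol x_0)+2\sigma^2\big).$$

Induction in (9) now gives $E\Phi_t\le E\Phi_0+t\delta$. Therefore

$$E\Big[2AF(\boldsymbol x_K)+\tfrac12\|\boldsymbol z_K-\boldsymbol h^\star\|^2\Big]\le\Big(1+\frac{24\ell LA}n\Big)E\Phi_0+\frac{12\ell A^2\sigma^2}n. \tag{10}$$

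The left side is $E\Phi_0$ for the next epoch. In the first epoch $A\le1/L$, so $\Phi_0\le R^2$. Over all epochs, $\sum A\le A_\star$ and $\sum A^2\le A_\star^2/3$. Iterating (10) yields

$$A_\star EF(\boldsymbol x)\le e^{1/(3\ell)}(R^2+4R^2)\le6R^2.$$

The definition of $A_\star$ gives the claim. ∎

### 3.5. The network algorithm and its optimality

Let $J\ge1$ be the largest integer such that

$$4J(J+1)2^JIQ\le T, \tag{11}$$

and let $n:=2^J\beta(2^J)/160$. Every node runs Algorithm 3. At each level-$j$ query, the network runs Algorithm 2 with $m=2^j$. Each node then replaces its state by the state in its result and continues with the answer in that result. A node without a result keeps its state and uses the answer $\boldsymbol 0$. If no $J\ge1$ satisfies (11), all nodes output $\boldsymbol 0$.

**Theorem 1** (Learning in unknown dynamic networks). *Let $B\ge M$ and $\beta:=\min\{N,T,\sqrt{BT}\}$.*

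*(a) (Rate at every node) Assume A1 and A2. The algorithm above uses messages of $O(B\Lambda)$ words. With probability at least $1-1/(NT)$ over the coins, every node $k$ that never fails satisfies*

$$EF(\boldsymbol h_k)\le c_0\left(\Lambda^{12}\frac{LR^2}{T\beta}+\Lambda^6\frac{\sigma R}{\sqrt{T\beta}}\right). \tag{12}$$

*The expectation is over the costs, and $c_0$ is an absolute constant.*

*(b) (Limit for all algorithms) Consider any algorithm, even one that knows the graphs and can transmit entire cost functions. Suppose that the network allows at most $V$ costs to influence the output of node $k$. Then some law satisfying A2 with $\sigma=0$ forces*

$$EF(\boldsymbol h_k)\ge\frac{LR^2}{8V}.$$

*For each $\sigma>0$, some law satisfying A2 forces*

$$EF(\boldsymbol h_k)\ge\min\left\{\frac{LR^2}4,\frac{\sigma R}{8\sqrt V}\right\}.$$

*One may take $V=NT$ on every network, and $V=2T\min\{N,T\}$ on a fixed directed ring.*

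*(c) (Limit for linear-span methods) Let $M>2T$. Consider any algorithm whose evaluation points and outputs lie in the span of the gradients obtained in earlier rounds. On every network, some law satisfying A2 with $\sigma=0$ forces*

$$F(\boldsymbol h_k)\ge\frac{3LR^2}{32(T+1)^2}.$$

Parts (b) and (c) adapt standard arguments [3, 18]. We include them to show when (a) is tight.

*Proof of (a).* There are $2J$ epochs. Each contains $2^{J-j}$ queries of level $j$, and each such query takes $2^{j+1}IQ$ rounds. The total duration is therefore the left side of (11).

A message holds the sender's index, one priority, at most two states, one answer, and $I$ packets of $2b+M+2$ words. Since $J\le\Lambda$ and $b\le B$, this amounts to $O(B\Lambda)$ words.

There are at most $T$ runs and $I\le N$ rates. By Lemma 1, the probability of a decoding error at any node is at most

$$NTI\cdot\frac{4N^2}q\le\frac1{8NT}.$$

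There are at most $T$ queries. By Lemma 2, the probability that no decoding error occurs but some working node misses a result is at most $NT(2NT)^{-2}=1/(4NT)$. Fix coins outside these two events.

Trace the final state of node $k$ backward through the executions of Algorithm 2. Each execution takes the state of one node and supplies an answer to that state's query. By Lemma 2, that node and the indices of the costs used are now fixed. Different executions use costs from disjoint intervals of rounds. Thus $\boldsymbol h_k$ is the output of a single run of Algorithm 3, although this run may have moved between nodes.

The ratio $\beta(m)/m$ is nonincreasing and at most one. So $n\le4^J$, and the level-$j$ answers have size

$$2^j\beta(2^j)/160\ge n4^{j-J}.$$

Hence Lemma 3 applies. Since $IQ=O(\Lambda^3)$, the maximality of $J$ gives $T/2^J=O(\Lambda^5)$. Consequently

$$n\ge\Big(\frac{2^J}T\Big)^2\frac{T\beta}{160}=\Omega\Big(\frac{T\beta}{\Lambda^{10}}\Big),$$

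and (12) follows. If no $J\ge1$ satisfies (11), then $T=O(\Lambda^3)$. In that case (12) follows from $F(\boldsymbol 0)\le LR^2/2$.

*Proof of (b).* Fix the coins and choose $s\in\{-1,1\}$ uniformly. Write $h$ for the first coordinate of $\boldsymbol h$. For every $h$, the average of $(h-sR)^2$ over $s$ is at least $R^2$.

For the first bound, let $\Theta(\boldsymbol h)=\frac L2(h-sR)^2$ with probability $1/(2V)$, and let $\Theta=0$ otherwise. Then $F(\boldsymbol h)=L(h-sR)^2/(4V)$. With probability at least $1/2$, all the costs that can influence node $k$ vanish, and its output does not depend on $s$. Its average error is therefore at least $LR^2/(8V)$.

For the second bound, put $\lambda:=\min\{L,\sigma/(2R\sqrt V)\}$ and $\Theta(\boldsymbol h):=\frac\lambda2h^2-\zeta h$. Here $\zeta$ is Gaussian with mean $s\lambda R$ and variance $\sigma^2$. Then $F(\boldsymbol h)=\frac\lambda2(h-sR)^2$. The two laws of $V$ costs have relative entropy $2V\lambda^2R^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average error is therefore at least $\lambda R^2/4$.

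In both cases, averaging over the coins and choosing the worse sign proves the bound. On the directed ring, at most $\min\{N,T+1\}$ nodes reach $k$ in $T$ rounds, which justifies the stated value of $V$.

*Proof of (c).* The construction in [18, Theorem 2.1.7], after scaling, gives a convex $L$-smooth quadratic with a minimizer of norm $R$ and the following two properties.

- If a point is supported on the first $i\ge0$ coordinates, its gradient is supported on the first $i+1$.
- Every point supported on the first $T$ coordinates has error at least $3LR^2/(32(T+1)^2)$.

Let every cost equal this quadratic. By induction, all gradients obtained in the first $i$ rounds are supported on the first $i$ coordinates. The claim follows. ∎

**Remark 1.** *Let $B\ge\min\{N,T\}$, so that $\beta=\min\{N,T\}$. By (b), the bound (12) is minimax optimal over networks up to logarithms whenever $\sigma\le LR\sqrt{T\beta}$. For larger $\sigma$, the output $\boldsymbol 0$ is optimal up to a constant. If $\sigma=0$ and $M>2T$, then (b) and (c) match (12) up to logarithms on each individual network, within the class of linear-span methods.*

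## 4. APPLICATION

Consider set-theoretic system identification. In round $i$, node $k$ observes a regressor $\boldsymbol a_k[i]$ and the output

$$d_k[i]=\boldsymbol a_k[i]^T\boldsymbol h^\star+v_k[i],\qquad\|\boldsymbol h^\star\|\le R.$$

Assume that the regressor–noise pairs are i.i.d. over nodes and rounds, and that $|v_k[i]|\le\tau$. Then $\boldsymbol h^\star$ belongs to every set

$$C_k[i]:=\{\boldsymbol h:|\boldsymbol a_k[i]^T\boldsymbol h-d_k[i]|\le\tau\}.$$

As in the application of [1], we use squared distances as costs:

$$\Theta_k[i](\boldsymbol h):=\tfrac12\|\boldsymbol h-P_{C_k[i]}(\boldsymbol h)\|^2,$$

where $P_C$ is the metric projection onto $C$. The gradient is $\boldsymbol h-P_{C_k[i]}(\boldsymbol h)$, so A2 holds with $L=1$ and $\sigma=0$. Each node computes at most two projections per round.

Assume A1 and take $B=M+\min\{N,T\}$. By Theorem 1(a), with high probability over the coins, every working node brings its mean square distance to a new set below $\varepsilon\le R^2$ within

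$$\tilde O\left(\frac R{\sqrt\varepsilon}+\frac{R^2}{N\varepsilon}\right)$$

rounds. No excitation condition on the regressors is needed.

The first example in the proof of Theorem 1(b) has this form, with $\tau=0$ and a regressor that is usually zero. It shows that an isolated node can need order $R^2/\varepsilon$ rounds. Thus, once $N\ge R/\sqrt\varepsilon$, cooperation reduces the worst-case learning time to roughly its square root on every network satisfying A1.

## 5. FINAL REMARKS

For i.i.d. smooth convex costs with a common minimizer, an unknown, strongly connected dynamic network can match a fusion center up to logarithmic factors. Messages of $\tilde O(M+\min\{N,T\})$ words suffice. When $M\ge\min\{N,T\}$, this is the length of a logarithmic number of estimates.

The result has several limits.

- All nodes sample from the same law, so the theorem does not cover the localization example of [1], where each sensor has its own fixed set. For unrelated local costs, the diameter necessarily multiplies the accelerated iteration count [21].
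- The network must not react to the transmissions.
- Each node obtains a good estimate, but the estimates need not agree.
- The constants and logarithmic factors are large, and a node stores up to $O(\beta\log N)$ packets while decoding. The algorithm establishes what is achievable and is not yet a practical design.

When $B<\min\{T,N^2/T\}$, the term $\sqrt{BT}$ determines our bound. We do not know whether this loss is necessary.
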